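\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\cshd}{\diag[\nabla^2_c f(x^0;S)]}
\newcommand{\diagth}{\diag[\nabla^2 f(x^0)]}
\newcommand{\Wd}{(\widetilde W^\top)^\dagger}

\begin{document}
\title{Approximating the diagonal of a Hessian:\\ a short proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Jarry-Bolduc's error bound for the \emph{centered simplex Hessian diagonal}. The residual of the approximation is regarded as a function of the sampling radius. Its third derivative is bounded directly by the Lipschitz hypothesis, and three integrations give the result. No Taylor expansion or remainder estimate is invoked. The argument needs less smoothness than the original one, gives a sharp constant, and identifies the limit of the error as the radius tends to zero.
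\end{abstract}

\noindent{\bf Keywords:} centered simplex Hessian diagonal; error bound; derivative-free optimization.

\section{Introduction}

Model-based methods in derivative-free optimization replace the derivatives of an objective function by estimates computed from function values. Their analysis rests on bounds for the error of these estimates in terms of the radius $\Delta_S$ of the sample set. For example, Hare, Jarry-Bolduc and Planiden \cite{HJP20} proved that the generalized centered simplex gradient has error $\mathcal{O}(\Delta_S^2)$ when the sample directions span $\R^n$.

The same function values, together with the value at the center, also yield an estimate of the diagonal of the Hessian. Coope and Tappenden \cite{CT} gave formulae for four particular sets of directions. In 2021, Jarry-Bolduc \cite{JB} defined the \emph{centered simplex Hessian diagonal} (CSHD) for an arbitrary set of $k$ directions and bounded its error \cite[Theorem 3.2]{JB}. Later work treats related estimators, including generalized centered simplex Hessians \cite{HJP23,JP} and the central finite-difference Hessian \cite[Proposition 5.3]{BCS}. We know of no other proof of the CSHD bound for general directions.

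The proof in \cite{JB} follows the pattern of \cite[Section 3.1]{HJP20}. It expands the function to third order at two opposite sample points, adds the expansions, and separates the off-diagonal part of the Hessian. It then carries $2k$ remainders through a chain of inequalities. The constant in the bound comes from an estimate of the multivariate Taylor remainder, which is taken as known.

In this paper, we let the radius vary and differentiate the residual itself. Its third derivative is a difference of two values of $\nabla^3 f$, which is exactly what the hypothesis controls. The expansions, the remainders and the remainder estimate all disappear, and the only calculus needed is the chain rule and integration in one variable. The idea of differentiating an error with respect to the step size is classical, and we borrow it from the textbook analysis of Simpson's rule \cite[Chapter VII]{Hardy}. The final multiplication by a left inverse is the same as in \cite{HJP20,JB}.

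One correction is needed. The statement of \cite[Theorem 3.2]{JB} has $\Delta_S$ where the last line of its proof has $\Delta_S^2$. We prove the bound with $\Delta_S^2$. It implies the printed bound when $\Delta_S\le 1$, and for every $\Delta_S>1$ the printed bound has a counterexample (Example \ref{ex:sharp}).

Section \ref{sec:prel} fixes the notation. Section \ref{sec:main} contains the proof and two corollaries. Section \ref{sec:ex} shows that the constant is sharp and revisits two experiments from \cite{JB}. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Our notation follows \cite{JB}. Vectors carry the Euclidean norm and matrices the induced norm. The closed ball with center $x^0$ and radius $\Delta$ is $B(x^0;\Delta)$. We write $\Id_n$ for the identity matrix, $\one_n$ for the vector of ones, and $\odot$ for the entrywise product. For a square matrix $M$, the vector $\diag[M]$ lists its diagonal entries, and the matrix $U[M]$ is its strictly upper triangular part. If $M$ is symmetric, grouping the terms of its quadratic form gives
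\begin{equation}\label{eq:quad}
v^\top Mv=(v\odot v)^\top\diag[M]+2\,v^\top U[M]\,v .
\end{equation}

The third derivative $\nabla^3f(x)$ is viewed as a trilinear form. Its Lipschitz constant may be measured in any norm satisfying $|T[v,v,v]|\le\|T\|\,\|v\|^3$, such as the induced norm or the Frobenius norm.

The Moore--Penrose pseudoinverse of $A$ is written $A^\dagger$. We use it only when $A\in\R^{k\times n}$ has full column rank. Then $A^\dagger=(A^\top A)^{-1}A^\top$, and therefore
\begin{equation}\label{eq:pinv}
A^\dagger A=\Id_n,\qquad (cA)^\dagger=c^{-1}A^\dagger\quad\text{for } c\ne0 .
\end{equation}

\section{The error bound and its proof}\label{sec:main}

We first recall the estimator.

\begin{df}[Centered simplex Hessian diagonal {\cite[Definition 3.1]{JB}}]
Let $f:\dom f\subseteq\R^n\to\R$, let $S=\bbm s^1&\cdots&s^k\ebm\in\R^{n\times k}$, and put $W=S\odot S$. Suppose that $x^0$ and all the points $x^0\pm s^i$ lie in $\dom f$. Let $\varepsilon_f(x^0;S)\in\R^k$ have $i$th entry
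\[
f(x^0+s^i)+f(x^0-s^i)-2f(x^0).
\]
The CSHD of $f$ at $x^0$ over $S$ is
\[
\cshd=(W^\top)^\dagger\,\varepsilon_f(x^0;S).
\]
\end{df}

The radius of $S$ is $\Delta_S=\max_i\|s^i\|$. When it is positive, we normalize by setting
\[
\widehat S=\bbm \hat s^1&\cdots&\hat s^k\ebm=S/\Delta_S,
\qquad
\widetilde W=\widehat S\odot\widehat S=W/\Delta_S^2 .
\]

\begin{thm}[Error bound for the CSHD]\label{thm:main}
Suppose that $W$ has full row rank, that $f$ is $\mathcal{C}^3$ on an open set containing $B(x^0;\Delta_S)$, and that $\nabla^3f$ is Lipschitz on this ball with constant $L$. Define $u\in\R^k$ by $u_i=(\hat s^i)^\top U[\nabla^2f(x^0)]\,\hat s^i$. Then
\begin{equation}\label{eq:sharp}
\left\|\cshd-\diagth-2\Wd u\right\|
\le\left\|\Wd\right\|\frac{\sqrt k}{12}\,L\Delta_S^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:JB}
\left\|\cshd-\diagth\right\|
\le\left\|\Wd\right\|\left(\frac{k}{12}\,L\Delta_S^2+2\sum_{i=1}^k|u_i|\right).
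\end{equation}
\end{thm}

\begin{proof}
Write $H=\nabla^2f(x^0)$. For $0\le t\le\Delta_S$, define the residual at radius $t$ by
\[
r(t)=\varepsilon_f(x^0;t\widehat S)-t^2\bigl(\widetilde W^\top\diag[H]+2u\bigr).
\]
Fix $i$ and put $v=\hat s^i$, so that $\|v\|\le1$. By \eqref{eq:quad},
\[
r_i(t)=f(x^0+tv)+f(x^0-tv)-2f(x^0)-t^2\,v^\top Hv .
\]
The chain rule gives $r_i(0)=r_i'(0)=r_i''(0)=0$ and
\[
|r_i'''(t)|=\left|\bigl(\nabla^3f(x^0+tv)-\nabla^3f(x^0-tv)\bigr)[v,v,v]\right|\le 2Lt .
\]
Integrating three times from $0$ yields $|r_i(t)|\le Lt^4/12$, and hence $\|r(\Delta_S)\|\le\sqrt k\,L\Delta_S^4/12$. By \eqref{eq:pinv}, the vector on the left of \eqref{eq:sharp} equals $\Delta_S^{-2}\Wd r(\Delta_S)$, which proves \eqref{eq:sharp}. Since $\sqrt k\le k$ and $\|u\|\le\sum_i|u_i|$, the triangle inequality gives \eqref{eq:JB}.
\end{proof}

Inequality \eqref{eq:JB} is the bound proved in \cite[Theorem 3.2]{JB}, where $f$ is assumed to be $\mathcal{C}^4$ and $L$ is denoted $L_{\nabla^3f}$.

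Following \cite{JB}, call a matrix \emph{lonely} if each of its columns has a single nonzero entry. The next bound is stated in \cite[Corollary 3.6]{JB}. Specializing \eqref{eq:JB} would give it only with $k$ in place of $\sqrt k$, whereas \eqref{eq:sharp} gives it as stated.

\begin{cor}\label{cor:lonely}
Let $S$ be lonely and of full row rank, and let $f$ be as in Theorem \ref{thm:main}. Then
\[
\left\|\cshd-\diagth\right\|\le\left\|\Wd\right\|\frac{\sqrt k}{12}\,L\Delta_S^2 .
\]
\end{cor}

\begin{proof}
The rows of $S$ are nonzero and have disjoint supports. The same holds for $W$, so $W$ has full row rank. Each $\hat s^i$ is a multiple of a coordinate vector and $U[\nabla^2f(x^0)]$ has zero diagonal, so $u=0$. Apply \eqref{eq:sharp}.
\end{proof}

Inequality \eqref{eq:sharp} also decides whether shrinking a given set of directions removes the error.

\begin{cor}\label{cor:limit}
Under the hypotheses of Theorem \ref{thm:main}, as $h\downarrow0$,
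\[
\diag[\nabla_c^2f(x^0;hS)]-\diagth=2\Wd u+\mathcal{O}(h^2).
\]
The error tends to zero if and only if $\widetilde Wu=0$, and it is then $\mathcal{O}(h^2)$.
\end{cor}

\begin{proof}
For $0<h\le1$, replacing $S$ by $hS$ multiplies the radius by $h$ and leaves $\widetilde W$ and $u$ unchanged. The constant $L$ remains valid on the smaller ball, so \eqref{eq:sharp} gives the first claim. The second follows from $\Wd u=(\widetilde W\widetilde W^\top)^{-1}\widetilde Wu$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example concerns the constant and the exponent.

\begin{ex}\label{ex:sharp}
Let $f(y)=\sum_{j=1}^ny_j^4$, $x^0=0$ and $S=h\Id_n$ with $h>0$. Here $\nabla^3f(y)[a,b,c]=24\sum_jy_ja_jb_jc_j$, so $L=24$ in either the induced or the Frobenius norm. The Hessian at $x^0$ is zero, $\widetilde W=\Id_n$, and the CSHD is $2h^2\one_n$. Both sides of \eqref{eq:sharp} equal $2\sqrt n\,h^2$, so the factor $\sqrt k/12$ cannot be lowered.

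For $n=1$, the bound as printed in \cite{JB}, with $\Delta_S$ in place of $\Delta_S^2$, reads $2h^2\le 2h$. This fails for every $h>1$.
\end{ex}

The second example applies Corollary \ref{cor:limit} to two sets of directions tested in \cite[Section 4]{JB}.

\begin{ex}
Let $n=2$ and $H=\nabla^2f(x^0)$. For the coordinate minimal positive basis, $S=h\bbm\Id_2&-\one_2\ebm$, we find
\[
\widetilde W=\frac12\bbm1&0&1\\0&1&1\ebm,\qquad
u=\frac{H_{12}}2\bbm0\\0\\1\ebm,\qquad
2\Wd u=\frac{2H_{12}}3\,\one_2 .
\]
For the Rosenbrock function $(1-y_1)^2+100(y_2-y_1^2)^2$ at $x^0=(1.1,\,1.21001)$, we have $H_{11}=969.996$, $H_{22}=200$ and $H_{12}=-440$. The relative error therefore tends to
\[
\frac{880\sqrt2/3}{\sqrt{969.996^2+200^2}}\approx0.419,
\]
in agreement with \cite[Table 2]{JB}.

For the regular minimal positive basis,
\[
S=h\bbm a&-b&-1/\sqrt2\\-b&a&-1/\sqrt2\ebm,\qquad a=\cos\frac\pi{12},\quad b=\sin\frac\pi{12}.
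\]
Since $a^2+b^2=1$ and $ab=1/4$,
\[
\widetilde W=\bbm a^2&b^2&1/2\\b^2&a^2&1/2\ebm,\qquad
u=\frac{H_{12}}4\bbm-1\\-1\\2\ebm,\qquad
\widetilde Wu=0 .
\]
The matrix $\widetilde W$ has full row rank because $a^4\ne b^4$. Thus the error is $\mathcal{O}(h^2)$ for every $f$ covered by Theorem \ref{thm:main}, although $S$ is not lonely. This accounts for the small errors observed for this basis in \cite[Table 1]{JB}. It also shows that the two nonzero limits listed for it in \cite[Table 2]{JB} are zero in exact arithmetic.
\end{ex}

\section{Conclusion}\label{sec:conc}

The error bound for the CSHD reduces to the single inequality $|r_i'''(t)|\le2Lt$ for the residual at radius $t$. Integrating it shows that the error is the vector $2\Wd u$, which does not depend on the radius, plus a term of order $\Delta_S^2$ with a sharp constant. Lonely matrices make this vector vanish, and so does the regular minimal positive basis in the plane. It would be of interest to compare such sets of directions when the function values are noisy.

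\end{document}
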